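# The Price of Improving PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections to principal component analysis (PCA), such as diagonal attenuation, lower the reconstruction risk at some covariances and raise it at others. We determine how small this damage can be. For Gaussian data in fixed dimension $p$, we require a constant-factor reduction of PCA's excess risk on a compact set $K$ of covariances. Its *price* is the smallest attainable relative increase in risk, in the worst case over all positive definite covariances. If $K$ lies in a smooth model that constrains at least three rotations between retained and omitted directions, then the price of a small fixed gain is, up to constants, the probability that a random rotation carries a member of $K$ to within $n^{-1/2}$ of $K$. If a model constrains at most two such rotations, improving on an open piece of it has a price that does not vanish. For $p\ge4$, the price is of exact order $n^{-(p-1)/2}$ for balanced marginal variances and $n^{-p(p-1)/4}$ for Toeplitz covariances. The first rate is attained by an explicit estimator that changes only the sample diagonal. At strongly equicorrelated covariances, it removes a fraction of PCA's excess risk that can be arbitrarily close to $(p-3)/(p-1)$.

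## 1 Introduction

PCA treats every orientation of the covariance matrix alike, but data often have a likely structure. Neighboring pixels have similar variances, and ordered signals are roughly stationary. Sun (2026) showed that the first kind of structure can be exploited by replacing the sample covariance $S$ with $S-\alpha\,\mathrm{diag}(S)$. When the population variances are equal, a suitable strength $\alpha$ reduces the order-$1/n$ excess reconstruction risk by a constant factor. When they are unequal, a fixed strength generally biases the subspace, and the risk ratio to PCA grows linearly in $n$. The validation guarantee in that paper has an additive error of order at least $n^{-1/2}$, which exceeds the whole excess risk of PCA.

An analyst rarely knows whether the structure holds. How much must be risked at other covariances to gain a constant factor at the structured ones? Write $R_n(\widehat P,\Sigma)$ for the expected excess risk of an estimator and $R_n^0(\Sigma)$ for that of PCA. We seek the smallest $\eta$ for which

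$$
\begin{aligned}
R_n(\widehat P,\Sigma)&\le(1-\gamma)R_n^0(\Sigma)&&\text{for all }\Sigma\in K,\\
R_n(\widehat P,\Sigma)&\le(1+\eta)R_n^0(\Sigma)&&\text{for all }\Sigma\succ0 .
\end{aligned}\tag{1}
$$

The second line imposes no eigengap and no bound on the condition number.

We give three results. First, we reduce (1) to a pointwise divergence inequality for a vector field on the space of covariances. Second, we solve that inequality explicitly for balanced marginals, which yields a data-driven diagonal correction with $\eta=O(n^{-(p-1)/2})$. Third, for smooth covariance models in general, we determine when $\eta$ can vanish and find its exact order. The lower bounds apply to all estimators and show that the diagonal correction is rate-optimal.

### 1.1 Related work

**Corrections to PCA.** The first-order behavior of PCA is classical (Anderson, 1963; Reiss and Wahl, 2020). The closest work is Sun (2026), from which we take the risk criterion, the balanced model and the idea of acting on cross-subspace leakage through the diagonal. In high-dimensional spiked models, Goldberg and Kercheval (2023) and Seong, Hong and Jung (2026) shrink eigenvectors toward target directions. Medina Moreira, Bardone and Zdeborová (2026) show that masking can recover a feature that PCA misses. Those results compare limiting performance within a spiked model and do not bound the loss over all covariances.

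**Doing well on a submodel.** Tradeoffs of the form (1) go back to Hodges and Lehmann (1952) and Bickel (1984). Hansen (2016) proved that shrinkage toward three or more smooth restrictions lowers local asymptotic risk in parametric models. First-order theory of this kind does not distinguish between different vanishing values of $\eta$. To our knowledge, the optimal order of $\eta$ has not previously been determined for PCA.

**Sources of the technique.** The threshold of three dimensions is that of James and Stein (1961), which Brown (1971) related to recurrence. Our risk identity uses integration by parts as in Haff (1979) and Stein (1981). The explicit estimator adapts Berger's (1976) shrinkage direction and mixes a harmonic function with a constant, as in George (1986). The general construction is guided by the flow criterion for transience (Lyons, 1983) and uses a special case of the ball–box theorem (Nagel, Stein and Wainger, 1985). The lower bounds follow the classical strategy of averaging over a prior.

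### 1.2 Notation

The integers $1\le d<p$ are fixed, $\varepsilon=n^{-1/2}$ and $L=p^2+1$. Matrix norms, distances and inner products are Frobenius. A symmetric matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, orthonormal eigenvectors $u_1,\dots,u_p$ and a leading rank-$d$ projector $P_A$. Sums over $(j,k)$ range over $j\le d<k$. The vector $\mathrm{dg}(A)$ is the diagonal of $A$, the matrix $\mathrm{Diag}(z)$ is diagonal with entries $z$, and $\circ$ is the entrywise product. Haar probability on $O(p)$ is $\mu$.

Positive constants $c,C$ may depend on the fixed objects in a statement, but never on $n$. All inequalities are asserted for sufficiently large $n$.

## 2 Corrections to PCA and their price

### 2.1 Clean risk and price

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors and $S=n^{-1}\sum_i x_ix_i^\top$. An estimator $\widehat P$ is any possibly randomized rule that returns a rank-$d$ orthogonal projector. Define

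$$
\mathcal E_\Sigma(P)=\langle\Sigma,P_\Sigma-P\rangle,\qquad
R_n(\widehat P,\Sigma)=\mathbb E\,\mathcal E_\Sigma(\widehat P),\qquad
R_n^0(\Sigma)=R_n(P_S,\Sigma).
$$

Our estimators depend on the data through $\bar S=S/\operatorname{tr}S$, so their risk ratios are scale invariant. For $n\ge p$, the matrix $\bar S$ lies almost surely in

$$
\Omega=\{A\succ0:\ \operatorname{tr}A=1,\ \lambda_d(A)>\lambda_{d+1}(A)\}.
$$

**Definition (Price).** For a nonempty compact $K\subset\Omega$ and $\gamma\in(0,1)$, let $\Pi_n(K,\gamma)$ be the infimum of the $\eta\ge0$ for which some estimator satisfies (1), with $\inf\emptyset=\infty$.

### 2.2 From a correction to a divergence inequality

For $A\in\Omega$, put $X_{jk}=u_ju_k^\top+u_ku_j^\top$. These matrices span the *leakage space* $\mathbb X_A$, of dimension $d(p-d)$. It consists of the infinitesimal rotations of $A$ that mix retained with omitted directions. For symmetric $Z$, define

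$$
\dot P_A[Z]=\sum_{j,k}\frac{u_j^\top Zu_k}{\lambda_j-\lambda_k}X_{jk},\qquad
q_A(Z)=\sum_{j,k}\frac{(u_j^\top Zu_k)^2}{\lambda_j-\lambda_k},\qquad
Q_AZ=A\dot P_A[Z]A .
$$

Here $\dot P_A$ is the derivative of $A\mapsto P_A$, and $q_A(Z)=\frac12\langle Z,\dot P_A[Z]\rangle$. All three objects are therefore smooth in $A$. The operator $Q_A$ maps $\mathbb X_A$ bijectively to itself.

A *correction* is a map $Z$ from $\Omega$ to symmetric matrices. It defines an estimator and an envelope,

$$
\widehat P_Z=P_{\bar S-Z(\bar S)},\qquad
Z^*(A)=\sup_{A'\in\Omega}\frac{\|Z(A')\|}{(1+\|A-A'\|/\varepsilon)^{L}} .
$$

We write $QZ$ for the vector field $A\mapsto Q_AZ(A)$. Divergences are Euclidean and are taken within the trace-one hyperplane.

**Proposition 1 (Risk of a correction).** *Given a compact $\mathcal C\subset\Omega$ and $C_0>0$, there are $C_1,C_2,n_0$ such that the following holds for $n\ge n_0$. Let $Z$ be a Lipschitz correction that vanishes outside $\mathcal C$ and satisfies $\|Z\|\le C_0\varepsilon$. Suppose that, for some $\eta\ge\varepsilon^L$ and measurable $F\ge0$,*

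$$
n\,q(Z)-2\operatorname{div}(QZ)+C_1Z^*\le\eta-F\qquad\text{almost everywhere on }\Omega. \tag{2}
$$

*Then $R_n(\widehat P_Z,\Sigma)\le(1+C_2\eta)R_n^0(\Sigma)$ for every $\Sigma\succ0$. For $\Sigma\in\mathcal C$,*

$$
n\{R_n(\widehat P_Z,\Sigma)-R_n^0(\Sigma)\}\le\eta-\mathbb E\{\operatorname{tr}(S)F(\bar S)\}. \tag{3}
$$

Thus a correction gains where $QZ$ has a source. The field is tangent to the compact orbits $\{UAU^\top:U\in O(p)\}$, so every source must be matched by a sink on the same orbit. A low price requires spreading the sink thinly while keeping the energy $q(Z)$ small.

## 3 When PCA can be improved at a vanishing price

### 3.1 Balanced marginals: data-driven diagonal attenuation

Call $A\in\Omega$ *balanced* if $y(A):=\mathrm{dg}(A)-p^{-1}\mathbf 1$ is zero. Up to a multiple of the identity, Sun's estimator uses the correction $\alpha\,\mathrm{Diag}(y)$. We change both its direction and its strength.

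Let $\Omega_c\subset\Omega$ be the open set on which the nonzero entries of $P_A$ define a connected graph. For $A\in\Omega_c$, the only diagonal matrices commuting with $P_A$ are scalar. Hence the vectors $w_{jk}=u_j\circ u_k$ span $\mathbf 1^\perp$, and

$$
M_A=2\sum_{j,k}\frac{\lambda_j\lambda_k}{\lambda_j-\lambda_k}w_{jk}w_{jk}^\top,\qquad
\Gamma_A=M_A^+\Big(\sum_{j,k}\frac{w_{jk}w_{jk}^\top}{\lambda_j-\lambda_k}\Big)M_A^+
$$

are positive definite on $\mathbf 1^\perp$. Here $M_A^+$ is the pseudoinverse.

Fix $b>0$ and a smooth $\chi:\Omega\to[0,1]$ with compact support in $\Omega_c$. Define

$$
\begin{gathered}
t=b+n\,y^\top\Gamma_Ay,\qquad a_0(t)=\frac{p-3}{t\{1+(bt)^{(p-3)/2}\}},\\
Z(A)=\chi(A)^{2p}\,a_0(t)\{1+(t/n)^{1/4}\}\,\mathrm{Diag}(M_A^+y).
\end{gathered}\tag{4}
$$

This correction keeps every sample cross-covariance. The statistic $t$ measures the evidence against balance. For small $b$, the strength resembles the James–Stein factor at moderate $t$ and then decays like $t^{-(p-1)/2}$.

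**Theorem 2 (Diagonal correction without assuming balance).** *Let $p\ge4$ and let $Z$ be given by (4). Then*

$$
R_n(\widehat P_Z,\Sigma)\le\big(1+Cn^{-(p-1)/2}\big)R_n^0(\Sigma)\qquad\text{for every }\Sigma\succ0 .
$$

*Uniformly over balanced $\Sigma$ with $\chi(\Sigma)=1$,*

$$
\frac{R_n(\widehat P_Z,\Sigma)}{R_n^0(\Sigma)}\le1-\frac{G_b(\Sigma)}{\mathcal K_0(\Sigma)}+o(1),\qquad
\mathcal K_0(\Sigma)=\sum_{j,k}\frac{\lambda_j\lambda_k}{\lambda_j-\lambda_k}.
$$

*Here $G_b(\Sigma)=\mathbb E\{Ta_0(T)^2\}>0$, with $T=b+Y^\top\Gamma_\Sigma Y$ and $Y\sim\mathcal N(0,2\,\Sigma\circ\Sigma)$.*

As $b\downarrow0$, the gain $G_b$ increases to $G_0=(p-3)^2\,\mathbb E(Y^\top\Gamma_\Sigma Y)^{-1}$.

For example, take $d=1$ and $\Sigma=\{(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top\}/p$ with $0<\varrho<1$. On $\mathbf 1^\perp$, the matrices $\Gamma_\Sigma$ and $2\,\Sigma\circ\Sigma$ act as the scalars $p(\lambda_1-\lambda_2)/(4\lambda_1^2\lambda_2^2)$ and $2(1-\varrho^2)/p^2$. Since $\mathbb E(1/\chi^2_{p-1})=1/(p-3)$,

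$$
\frac{G_0(\Sigma)}{\mathcal K_0(\Sigma)}=\frac{p-3}{p-1}\cdot\frac{2\{1+(p-1)\varrho\}}{p(1+\varrho)} .
$$

At $p=100$ and $\varrho=0.8$, this limiting gain is $87\%$. In the same model, Sun's risk formula limits every strength $\alpha\in[0,1]$ to a gain of $4/p=4\%$. The larger gain uses effective strengths above one.

### 3.2 General models: leakage codimension and rotation volume

Let $\mathcal M\subset\Omega$ be a smooth embedded submanifold, possibly a single point. Its *leakage codimension* at $\Sigma$ is

$$
h(\Sigma)=d(p-d)-\dim(T_\Sigma\mathcal M\cap\mathbb X_\Sigma).
$$

This counts the retained–omitted rotations that the model constrains to first order. The *rotation volume* of a compact set $K$ is

$$
v_K(\delta)=\sup_{\Sigma\in K}\ \mu\{U:\operatorname{dist}(U\Sigma U^\top,K)\le\delta\}.
$$

**Theorem 3 (The price of improving PCA).** *Let $K\subset\Omega$ be nonempty and compact.*

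1. *For every $\gamma\in(0,1)$, $\ \Pi_n(K,\gamma)\ge c\,v_K(n^{-1/2})$.*
2. *If $K\subset\mathcal M$ and $h\ge3$ on $K$, there is $\gamma_0>0$ such that, for every fixed $\gamma\in(0,\gamma_0]$,*
$$
\Pi_n(K,\gamma)\asymp v_K(n^{-1/2})=O(n^{-3/2}).
$$
3. *If $K$ contains a neighborhood in $\mathcal M$ of a point where $h\le2$, then $\liminf_n\Pi_n(K,\gamma)>0$ for every $\gamma\in(0,1)$.*

Part 2 requires no regularity of $K$ itself.

Two different dimensions appear in the theorem. Whether the price vanishes depends only on rotations across the rank cutoff. How fast it vanishes depends on all rotations, including those within the retained and omitted blocks, which do not move the estimand. The reason is that commutators of cross-cutoff rotations generate the within-block rotations. A field confined to the leakage spaces can therefore spread its sink over a fixed fraction of the whole orbit.

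## 4 Examples

For $0\le r<p$, let $E_r$ be the matrix with entries $\mathbf 1\{|a-b|=r\}$. Call a symmetric Toeplitz matrix $\Sigma$ *nondegenerate* if $\det[\operatorname{tr}(\Sigma^iE_r)]_{0\le i,r<p}\ne0$. This excludes only a proper algebraic subset of the Toeplitz matrices.

**Corollary 4 (Exact exponents).** *If $p\le3$, the price is bounded away from zero for every $K$ and $\gamma$. If $p\ge4$, the following hold for all sufficiently small fixed $\gamma$.*

1. ***Equal variances.** Let $2\le\ell\le p$. Let $K$ be a compact subset of $\{A\in\Omega_c:A_{11}=\dots=A_{\ell\ell}\}$ with nonempty relative interior. Then $\Pi_n\asymp n^{-(\ell-1)/2}$ if $\ell\ge4$, and $\liminf\Pi_n>0$ if $\ell\le3$.*
2. ***Stationarity.** If $K$ consists of nondegenerate Toeplitz matrices, then $\Pi_n\asymp n^{-p(p-1)/4}$.*
3. ***One covariance.** If $K=\{\Sigma\}$, then $\Pi_n\asymp n^{-m/2}$, where $m=\#\{i<j:\lambda_i\ne\lambda_j\}$.*

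The case $\ell=p$ shows that the exponent in Theorem 2 cannot be improved. Parts 2 and 3 show that improving PCA on a compact family of nondegenerate stationary covariances costs the same order as improving it at one of them.

## 5 Discussion

No estimator gains a constant factor over PCA somewhere without losing elsewhere. With three constrained leakage directions, however, the relative loss can be as small as the rotation volume of the favored set. For diagonal attenuation, this replaces an unbounded risk ratio by the optimal bound $1+O(n^{-(p-1)/2})$.

The results concern Gaussian data in fixed dimension. We have not tracked how the constants or the required sample size depend on $p$, and we report no simulations. We also do not identify the largest gain available at a vanishing price. For balanced marginals, Theorem 2 gives an explicit lower bound on that gain.

# Supplement

**Guide to the proofs.** Section A proves Proposition 1, and Section B applies it to prove Theorem 2. Section C proves the lower bounds in Theorem 3. Section D constructs the correction that gives the matching upper bound. Section E proves Corollary 4.

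## A Risk of a correction

### A.1 Standard facts

In an eigenbasis of $\Sigma$, every rank-$d$ projector $P$ satisfies

$$
\mathcal E_\Sigma(P)=\sum_{j\le d}(\lambda_j-\lambda_d)(1-P_{jj})+\sum_{k>d}(\lambda_d-\lambda_k)P_{kk}\ \ge\ \sum_{j,k}(\lambda_j-\lambda_k)P_{jk}^2. \tag{5}
$$

The following hold uniformly on compact sets of positive definite matrices with $\lambda_d>\lambda_{d+1}$:

$$
P_{A+Z}=P_A+\dot P_A[Z]+O(\|Z\|^2),\qquad \mathcal E_A(P_{A+Z})=q_A(Z)+O(\|Z\|^3), \tag{6}
$$

$$
\mathcal E_\Sigma(P)\asymp\|P-P_\Sigma\|^2,\qquad nR_n^0(\Sigma)\to\mathcal K_0(\Sigma). \tag{7}
$$

Display (6) is the usual expansion of a separated spectral projector; see the supplement of Sun (2026). The first part of (7) follows from (5). The second follows from (6) and $n\,\mathbb E(u_j^\top Su_k)^2=\lambda_j\lambda_k$.

Suppose $\operatorname{tr}\Sigma=1$. Put $W=\Sigma^{-1/2}S\Sigma^{-1/2}$, $\xi=\|S-\Sigma\|/\varepsilon$ and $\tau=\operatorname{tr}S$. Then $\xi\le\|W-I\|/\varepsilon$, and the law of $W$ is free of $\Sigma$. So every moment of $\xi$ is uniformly bounded, and $\mathbb P(\xi\le1)\ge c$. Moreover $\mathbb E\tau=1$ and $|\tau-1|+\|\bar S-\Sigma\|\le C\varepsilon\xi$.

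### A.2 A lower bound on the risk of PCA

**Lemma 5.** *For every $\Sigma\succ0$, with $\kappa=\lambda_1/\lambda_p$, we have $R_n^0(\Sigma)\ge(\lambda_1-\lambda_p)/(4p^2n\kappa)$.*

*Proof.* Take $\Sigma$ diagonal. By sign symmetry, $\mathbb EP_S=\mathrm{Diag}(a)$ for some $a\in[0,1]^p$ with sum $d$.

Rotate $\Sigma$ in the $(i,j)$ plane. By equivariance, the derivative of $\mathbb E(P_S)_{ij}$ in the angle is $\pm(a_i-a_j)$. The Fisher information is $n(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)\le n\kappa$. The Cramér–Rao inequality gives

$$
(a_i-a_j)^2\le n\kappa\,\mathbb E(P_S)_{ij}^2\le n\kappa\min(a_i,1-a_i).
$$

Some $a_j$ is at least $1/p$, so either $a_p\ge1/(2p)$ or $a_j-a_p\ge1/(2p)$. In both cases $a_p\ge1/(4p^2n\kappa)$. The same argument bounds $1-a_1$ below by this quantity. Finally, (5) gives $R_n^0\ge(\lambda_1-\lambda_d)(1-a_1)+(\lambda_d-\lambda_p)a_p$. ∎

### A.3 Proof of Proposition 1

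By scale invariance, assume $\operatorname{tr}\Sigma=1$. Let $\mathcal C'\subset\Omega$ be a compact neighborhood of $\mathcal C$.

*Case 1: $\Sigma\in\mathcal C'$.* Write $Z=Z(\bar S)$ and $G=\dot P_{\bar S}[Z]$, and note that $\langle S,G\rangle=0$. The loss difference is $\langle\Sigma,P_S-\widehat P_Z\rangle$. Splitting $\Sigma=S+(\Sigma-S)$ and using (6), it equals

$$
\tau q_{\bar S}(Z)+\langle\Sigma,G\rangle+O\big(\tau\|Z\|^3+\varepsilon\xi\|Z\|^2\big).
$$

Now use $\Sigma=2S-S\Sigma^{-1}S+(S-\Sigma)\Sigma^{-1}(S-\Sigma)$ and $\|Z\|\le C_0\varepsilon$. The loss difference becomes

$$
\tau q_{\bar S}(Z)-\langle\Sigma^{-1},SGS\rangle+O\big(\varepsilon^2(1+\xi^2)\|Z\|\big).
$$

The field $SGS=\tau^2(QZ)(\bar S)$ is orthogonal to $I$ and to $S^{-1}$. On each hyperplane $\operatorname{tr}S=\tau$, it is tangent, Lipschitz and compactly supported, with divergence $\tau\operatorname{div}(QZ)(\bar S)$.

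The density of $S$ is proportional to $(\det S)^{(n-p-1)/2}e^{-n\langle\Sigma^{-1},S\rangle/2}$. Its logarithmic derivative along the field is therefore $-\frac n2\langle\Sigma^{-1},SGS\rangle$. Integration by parts on each hyperplane gives

$$
n(R_n-R_n^0)\le\mathbb E\big[\tau\{nq(Z)-2\operatorname{div}(QZ)\}(\bar S)\big]+C\,\mathbb E\big[(1+\xi^2)\|Z(\bar S)\|\big].
$$

For any fixed $A$ with $\|A-\Sigma\|\le C\varepsilon$, we have $\|Z(\bar S)\|\le C(1+\xi)^LZ^*(A)$. The last term in the display is thus at most $CZ^*(A)$ for every such $A$. On the event $\{\xi\le1\}$, which has probability at least $c$, the matrix $\bar S$ is such a point and $\tau\ge1/2$. Hence the last term is at most $C_1\mathbb E\{\tau Z^*(\bar S)\}$, which defines $C_1$.

Inequality (2) now gives (3), and (7) gives the bound on the risk ratio.

*Case 2: $\Sigma\notin\mathcal C'$.* The two estimators agree unless $\bar S\in\mathcal C$, and their losses differ by at most $d(\lambda_1-\lambda_p)$. By Lemma 5,

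$$
R_n-R_n^0\le Cn\,\kappa(\Sigma)\,\mathbb P(\bar S\in\mathcal C)\,R_n^0 .
$$

On $\{\bar S\in\mathcal C\}$ we have $\|W-I\|\ge c$ and $\kappa(\Sigma)\le\kappa(S)\kappa(W)\le C\kappa(W)$. Also $\mathbb E\kappa(W)^2\le C$, because $\kappa(W)\le\operatorname{tr}W\operatorname{tr}W^{-1}$ and each $(W^{-1})_{ii}$ is distributed as $n/\chi^2_{n-p+1}$. Cauchy–Schwarz and the exponential tail of $\|W-I\|$ give $\kappa(\Sigma)\mathbb P(\bar S\in\mathcal C)\le Ce^{-cn}$. Since $\eta\ge\varepsilon^L$, the ratio bound follows. ∎

## B Balanced marginals: proof of Theorem 2

Put $\rho=\varepsilon+\|y\|$, $r=(t/n)^{1/2}$ and $a(t)=a_0(t)(1+\sqrt r)$. On the support of $\chi$,

$$
r\asymp\rho\le C,\qquad a\asymp a_0\asymp(\varepsilon/\rho)^{p-1},\qquad |ta'|\le Ca .
$$

Hence $\|Z\|\le C\chi^{2p}\varepsilon^{p-1}\rho^{2-p}\le C\varepsilon$. Between two points $A$ and $A'$, each of $\chi+\varepsilon$ and $\rho$ changes by a factor of at most $C(1+\|A-A'\|/\varepsilon)$. Since $L\ge3p-2$,

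$$
Z^*\le C(\chi+\varepsilon)^{2p}\varepsilon^{p-1}\rho^{2-p}\le C\chi^{2p}\varepsilon^{p-1}\rho^{2-p}+C\varepsilon^{p-1}. \tag{8}
$$

Let $\Lambda_Az=Q_A\mathrm{Diag}(M_A^+z)$ and $X=\Lambda_Ay$, so that $QZ=\chi^{2p}aX$. The definition of $M_A$ gives $\mathrm{dg}(Q_A\mathrm{Diag}\,z)=M_Az$. Thus $\mathrm{dg}\circ\Lambda_A$ is the identity on $\mathbf 1^\perp$, and

$$
\operatorname{div}X=p-1+O(\rho),\qquad \partial_Xy=y,\qquad \partial_Xt=2(t-b)+O(t\rho).
$$

Direct differentiation gives $(p-1)a_0+2ta_0'=ta_0^2$. It follows that

$$
(p-1)a+2ta'=(1+\sqrt r)\,ta_0^2+\tfrac12a_0\sqrt r .
$$

The function $a$ is decreasing, so the term $-2ba'$ is nonnegative. Therefore

$$
\operatorname{div}(QZ)\ge\chi^{2p}\big\{(1+\sqrt r)\,ta_0^2+\tfrac12a_0\sqrt r\big\}-C\chi^{2p-1}a_0\rho .
$$

The energy is $nq(Z)=\chi^{4p}a^2(t-b)\le\chi^{2p}(1+\sqrt r)^2ta_0^2$. Use $(1+\sqrt r)^2-2(1+\sqrt r)=r-1$, the bound $ta_0\le p-3$, and (8). The left side of (2) is then at most

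$$
-\chi^{2p}ta_0^2+\varepsilon^{p-1}\chi^{2p-1}\rho^{3/2-p}\,(C\sqrt\rho-c\chi)+C\varepsilon^{p-1}.
$$

The middle term is positive only when $\chi\le C\sqrt\rho$, and it is then at most $C\varepsilon^{p-1}\rho^{3/2}$. Thus (2) holds with $\eta=C\varepsilon^{p-1}$ and $F=\chi^{2p}ta_0^2$. Proposition 1 gives the first claim.

For the second, let $\Sigma_n\to\Sigma$ be balanced matrices with $\chi(\Sigma_n)=1$. By the central limit theorem, $\sqrt n\,y(\bar S)$ converges in law to the projection of $Y$ on $\mathbf 1^\perp$. Hence $t$ converges in law to $T$. The function $ta_0(t)^2$ is bounded and continuous on $[b,\infty)$, so $\mathbb E\{\tau F(\bar S)\}\to G_b(\Sigma)$. Displays (3) and (7) and compactness complete the proof. ∎

## C Lower bounds

### C.1 Two preparatory lemmas

**Lemma 6 (Doubling).** *For every symmetric $A$, $\delta>0$ and $t\ge1$,*

$$
\mu\{U:\operatorname{dist}(UAU^\top,K)\le t\delta\}\le(3t)^{p^2}v_K(\delta).
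$$

*Moreover, $v_K(\varepsilon)\ge c\,\varepsilon^{p(p-1)/2}\ge\varepsilon^L$.*

*Proof.* Among all rotations of elements of $K$ lying within $t\delta$ of $A$, choose a maximal $\delta$-separated set $\{\Sigma_i\}$. It has at most $(3t)^{p^2}$ members. If $\|UAU^\top-\Sigma\|\le t\delta$ with $\Sigma\in K$, then $U^\top\Sigma U$ is within $\delta$ of some $\Sigma_i$. Hence $\operatorname{dist}(U\Sigma_iU^\top,K)\le\delta$, and a union bound proves the first claim. For the second, consider the rotations with $\|U-I\|\le\varepsilon/2$. ∎

**Lemma 7 (Gains spread).** *There is $s=s(K,\gamma)\in(0,1)$ with the following property. If $\widehat P$ satisfies (1) with $\eta\le1$, then $R_n(\widehat P,\Sigma')\le(1-\gamma/2)R_n^0(\Sigma')$ whenever $\operatorname{dist}(\Sigma',K)\le s\varepsilon$.*

*Proof.* Constants in this proof do not depend on $s$. Take $\Sigma\in K$ within $s\varepsilon$ of $\Sigma'$. Define $\Sigma''$ by $\Sigma'^{-1}=(1-s)\Sigma^{-1}+s\Sigma''^{-1}$, so that $\|\Sigma''-\Sigma\|\le C\varepsilon$.

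The sample densities satisfy $p_{\Sigma'}\le e^{Cs}p_\Sigma^{1-s}p_{\Sigma''}^{s}$. Indeed, their exponents match exactly, and $\log\det$ has a locally bounded Hessian.

Let $\mathcal L=\mathcal E_\Sigma(\widehat P)/R_n^0(\Sigma)$. We have $\mathbb E_\Sigma\mathcal L\le1-\gamma$. By (1) and (7), we also have $\mathbb E_{\Sigma''}\mathcal L\le C$. Hölder's inequality gives

$$
\mathbb E_{\Sigma'}\mathcal L\le e^{Cs}(1-\gamma)^{1-s}C^s\le1-\gamma+C's .
$$

Next, $\mathcal E_{\Sigma'}(\widehat P)\le\mathcal E_\Sigma(\widehat P)+s\varepsilon\|\widehat P-P_{\Sigma'}\|$. By (1) and (7), the last term has mean at most $Cs\varepsilon^2$ under $\Sigma'$. Also $R_n^0(\Sigma')/R_n^0(\Sigma)\to1$ uniformly. A small fixed $s$ gives the claim. ∎

### C.2 Proof of Theorem 3, part 1

Let $\widehat P$ satisfy (1). We may assume $\eta\le1$. Fix $\Sigma\in K$, draw $U\sim\mu$, and sample the data with covariance $\Theta=U\Sigma U^\top$.

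The posterior law of $\Theta$ is invariant under conjugation by orthogonal matrices that commute with $S$. Its mean $\bar\Theta$ is therefore diagonal in an eigenbasis of $S$. Suppose that $\|S-\Theta\|$ and $\|S-\bar\Theta\|$ are both below one fifth of the cutoff gap of $\Sigma$. Weyl's inequality then gives $P_{\bar\Theta}=P_S$, so PCA minimizes the posterior expected loss.

By Jensen's inequality, both norms have $m$th moment $O(\varepsilon^m)$ for every $m$. The exceptional event thus has probability $O(\varepsilon^{L+3})$. The loss is bounded and $R_n^0$ is rotation invariant, so

$$
\mathbb E R_n(\widehat P,\Theta)\ge R_n^0(\Sigma)-C\varepsilon^{L+3}.
$$

Divide by $R_n^0(\Sigma)\ge c\varepsilon^2$ and apply Lemma 7:

$$
1-C\varepsilon^{L+1}\le1+\eta-\tfrac\gamma2\,\mathbb P\{\operatorname{dist}(\Theta,K)\le s\varepsilon\}.
$$

Taking the supremum over $\Sigma\in K$ gives $\eta\ge\frac\gamma2v_K(s\varepsilon)-C\varepsilon^{L+1}$. By Lemma 6, this is at least $c\,v_K(\varepsilon)$. ∎

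### C.3 Proof of Theorem 3, part 3

Suppose that (1) holds along a subsequence with $\eta\to0$. Let $\Sigma_0$ be the given point with $h\le2$. In its eigenbasis, put $\Sigma_z=\Sigma_0+\varepsilon\sum z_{jk}X_{jk}$.

Let $\mathbb T$ be the space of $z$ for which $\sum z_{jk}X_{jk}$ is tangent to $\mathcal M$. It has codimension $h$. For bounded $z\in\mathbb T$, we have $\operatorname{dist}(\Sigma_z,K)=O(\varepsilon^2)$. Lemma 7 therefore applies on bounded parts of the slab $\mathcal S=\{z:\operatorname{dist}(z,\mathbb T)\le s/2\}$. For any fixed smooth, compactly supported $\phi$ with $\int\phi^2=1$,

$$
\limsup\int nR_n(\widehat P,\Sigma_z)\,\phi^2\,dz\le\mathcal K_0(\Sigma_0)\Big(1-\frac\gamma2\int_{\mathcal S}\phi^2\Big). \tag{9}
$$

For a bound in the other direction, put $\psi_{jk}(z)=\sqrt n\,u_j^\top P_{\Sigma_z}u_k$ and $\hat\psi_{jk}=\sqrt n\,u_j^\top\widehat Pu_k$. The right side of (5) is a quadratic form in $P-P_\Sigma$ that depends continuously on $\Sigma$. Together with (7), this gives

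$$
\{1+o(1)\}\,n\,\mathcal E_{\Sigma_z}(\widehat P)\ge\sum_{j,k}(\lambda_j-\lambda_k)(\hat\psi_{jk}-\psi_{jk})^2 .
$$

Let $\partial$ denote differentiation in $z_{jk}$, and let $I_{jk}$ be the Fisher information for that coordinate. The van Trees inequality (Gill and Levit, 1995) states that

$$
\int\mathbb E(\hat\psi_{jk}-\psi_{jk})^2\phi^2\ \ge\ \frac{\big(\int\phi^2\,\partial\psi_{jk}\big)^2}{\int I_{jk}\phi^2+4\int(\partial\phi)^2}.
$$

Uniformly on the support of $\phi$, we have $\partial\psi_{jk}\to(\lambda_j-\lambda_k)^{-1}$ and $I_{jk}\to(\lambda_j\lambda_k)^{-1}$. Since $4\lambda_j\lambda_k\le1$, the left side of (9) is at least $\mathcal K_0(\Sigma_0)(1-\int\|\nabla\phi\|^2)$. By homogeneity, every smooth compactly supported $\phi$ must then satisfy

$$
\frac\gamma2\int_{\mathcal S}\phi^2\le\int\|\nabla\phi\|^2 .
$$

This is false when $h\le2$. Take $\phi=\phi_1\phi_2$, with $\phi_1$ defined on $\mathbb T^\perp$ and $\phi_2$ on $\mathbb T$. In dimension at most two, $\phi_1$ can equal one on the unit ball while $\int\|\nabla\phi_1\|^2$ is arbitrarily small. A smoothed linear cutoff does this in dimension one, and a smoothed logarithmic cutoff does it in dimension two. Then dilate $\phi_2$ until $\int\|\nabla\phi_2\|^2/\int\phi_2^2$ is negligible. A factor on a zero-dimensional space is simply omitted. ∎

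## D The matching upper bound

We assume that $h\ge3$ on $K$ and write $v=v_K(\varepsilon)$. We place a source near $K$ and spread it along each orbit, one scale at a time, using only cross-cutoff rotations.

### D.1 Balls generated by cross-cutoff rotations

Split $p\times p$ matrices into blocks of sizes $d$ and $p-d$, and let $\mathrm{bd}$ retain the two diagonal blocks. Let $\mathfrak h$ be the space of skew-symmetric $B$ with $\mathrm{bd}(B)=0$. For $g\in O(p)$, put

$$
|g|=\max\{\|g-I\|,\ \|\mathrm{bd}(g-I)\|^{1/2}\},\qquad\mathcal B_r=\{g:|g|\le r\}.
$$

Clearly $|g^{-1}|=|g|$, and $|e^B|\le\|B\|$ for $B\in\mathfrak h$. We also have $|gg'|\le|g|+|g'|$. For the first entry of the maximum, this follows from orthogonal invariance. For the second, use $gg'-I=(g-I)+(g'-I)+(g-I)(g'-I)$.

**Lemma 8.** *There is $r_*>0$ such that, for $r\le r_*$, we have $\mu(\mathcal B_{2r})\le C\mu(\mathcal B_r)$. Every $g\in\mathcal B_r$ is a product of at most $3p^2$ factors $e^B$ with $B\in\mathfrak h$ and $\|B\|\le Cr$, chosen measurably in $g$.*

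*Proof.* Near the identity, use the chart $g=e^B\prod O_{ab}(\vartheta_{ab})$. Here $B\in\mathfrak h$, and $O_{ab}(\vartheta)$ is the rotation by $\vartheta$ in a coordinate plane $(a,b)$ contained in one block. Since $\mathrm{bd}(e^B)=I+O(\|B\|^2)$, we have $|g|\asymp\|B\|+\|\vartheta\|^{1/2}$. Thus $\mu(\mathcal B_r)$ is comparable to a fixed power of $r$, which proves doubling.

To factor $O_{ab}(\vartheta)$, choose an index $i$ in the other block and work in $\operatorname{span}(e_a,e_b,e_i)$. Let $B=xe_i^\top-e_ix^\top$ with $x\in\operatorname{span}(e_a,e_b)$, and let $g$ be a rotation of this three-dimensional space. The point $ge^{tB}e_i$ follows a great circle, in a direction that we may choose through $x$. The frame $(ge^{tB}e_a,ge^{tB}e_b)$ is parallel along that circle.

By Gauss–Bonnet, transport around a suitably oriented equilateral triangle with vertex $e_i$ and area $|\vartheta|$ is the rotation by $\vartheta$. Hence $O_{ab}(\vartheta)=e^{B_1}e^{B_2}e^{B_3}$, where $B_1,B_2,B_3\in\mathfrak h$ have norm at most $C|\vartheta|^{1/2}$. ∎

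A *frame* for $A\in\Omega$ is a matrix $H\in O(p)$ whose first $d$ columns span the range of $P_A$. Given a frame, write $D=H^\top AH$, which is block diagonal, and $A(g)=HgDg^\top H^\top$. As $B$ ranges over $\mathfrak h$, the derivative of $A(e^{tB})$ at zero, namely $H[B,D]H^\top$, ranges over $\mathbb X_A$. Its norm is at least $(\lambda_d-\lambda_{d+1})\|B\|$.

**Lemma 9 (Thin tubes).** *After decreasing $r_*$, the following holds for all $A\in\Omega$, all frames, all $r\le r_*$ and all $\delta>0$:*

$$
\mu\{g\in\mathcal B_r:\operatorname{dist}(A(g),K)\le\delta\}\le C(\delta/r)^3\mu(\mathcal B_r).
$$

*Proof.* Call the set $E$. We may assume that $\delta\le r$ and that $E$ is nonempty. Then every $A(g)$ with $g\in\mathcal B_{3r}$ lies within $Cr$ of one point of $K$.

Since $h\ge3$, near that point there is a smooth map $\Psi$ into $\mathbb R^3$ that vanishes on $K$ and whose differential maps each leakage space onto $\mathbb R^3$. By compactness, finitely many such maps suffice, so all their bounds are uniform.

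Choose a three-dimensional subspace $\mathfrak h_0\subset\mathfrak h$ on which the derivative of $B\mapsto\Psi(A(e^B))$ at zero has least singular value at least $c$. Take $r_*$ small and $g\in\mathcal B_{2r}$. On the ball of radius $r$ in $\mathfrak h_0$, the derivative of $B\mapsto\Psi(A(ge^B))$ stays within $c/2$ of that linear map. This function therefore multiplies distances by at least $c/2$.

If $ge^B\in E$, then $\|\Psi(A(ge^B))\|\le C\delta$. For $B$ uniform in the ball, it follows that $\mathbb P(ge^B\in E)\le C(\delta/r)^3$. The probability is zero when $g\notin\mathcal B_{2r}$. Its integral over $g\sim\mu$ equals $\mu(E)$, by invariance. Lemma 8 completes the proof. ∎

Covering $O(p)$ by finitely many left translates of $\mathcal B_{r_*}$ now gives $v\le C\varepsilon^3$.

### D.2 A source and a flow at each scale

Let $r_j=4^j\varepsilon$, and let $J$ be the largest integer with $2r_J\le r_*$. Draw independent $\omega_j$ uniformly from $\mathcal B_{r_j}$ and put $g_j=\omega_j\cdots\omega_0$. Since $|g_{j-1}|\le r_j/3$, the density of $g_j$ has three properties:

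- it is at most $1/\mu(\mathcal B_{r_j})$;
- it equals that value on $\mathcal B_{2r_j/3}$;
- it vanishes outside $\mathcal B_{2r_j}$.

Let $H$ be an independent, uniformly distributed frame for $A$. Define

$$
f(A)=\{1+\operatorname{dist}(A,K)/\varepsilon\}^{-L},\qquad f_j(A)=\mathbb E f(A(g_j)).
$$

We have $f\le\sum_{i\ge0}2^{L(1-i)}\mathbf 1\{\operatorname{dist}(\cdot,K)\le2^i\varepsilon\}$. Lemmas 9 and 6, respectively, then give

$$
f_j\le C\,64^{-j},\qquad f_j\le Cv/\mu(\mathcal B_{r_j}). \tag{10}
$$

In particular, $f_j=O(v)$ whenever $r_j$ exceeds a fixed positive constant.

For $A\in\Omega$ and $A'$ in a fixed compact subset of $\Omega$,

$$
f_j(A')\le C(1+\|A-A'\|/\varepsilon)^Lf_j(A). \tag{11}
$$

To see this, note that (7) gives $c\|P_A-P_{A'}\|^2\le\mathcal E_{A'}(P_A)\le\|A-A'\|\,\|P_A-P_{A'}\|$. So there is an orthogonal $U$ with $UP_AU^\top=P_{A'}$ and $\|U-I\|\le C\|A-A'\|$. Couple the frames by $H'=UH$. Then $\|A'(g)-A(g)\|\le C\|A-A'\|$ for all $g$, and (11) follows from the same inequality for $f$.

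**Lemma 10 (Flow between scales).** *There is a fixed integer $m\ge1$ such that, for $0\le j\le J-m$, there is a locally Lipschitz field $V_j$ on $\Omega$ with*

$$
V_j(A)\in\mathbb X_A,\qquad\operatorname{div}V_j=f_j-f_{j+1},\qquad\|V_j\|\le Cr_jf_{j+m}.
$$

*Proof.* Factor $\omega_{j+1}$ as in Lemma 8. This gives a path $\sigma:[0,1]\to O(p)$ from $g_j$ to $g_{j+1}$ with $\dot\sigma(t)=B(t)\sigma(t)$. The control $B(t)\in\mathfrak h$ is piecewise constant, depends only on $\omega_{j+1}$, and has norm at most $Cr_j$. Define

$$
V_j(A)=-\,\mathbb E\int_0^1f\big(A(\sigma(t))\big)\,H[B(t),D]H^\top\,dt\ \in\ \mathbb X_A .
$$

Locally, $H$ can be written as a smooth frame times a uniform block-diagonal orthogonal matrix. Hence $V_j$ is locally Lipschitz.

Given $\omega_{j+1}$, the matrix $\sigma(t)$ is a translate of $g_j$. Its density is thus at most $1/\mu(\mathcal B_{r_j})$, and it is supported in $\mathcal B_{Cr_j}$. Choose $m$ so that $Cr_j\le2r_{j+m}/3$. By doubling, this density is at most a constant times that of $g_{j+m}$. The norm bound follows.

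For the divergence, give $A$ Lebesgue measure and let $H$ be a uniform frame. The joint measure of $(H,D)$ is invariant under $H\mapsto UH$, so it is the product of $\mu$ and a measure on $D$. Let $\varphi$ be a test function on $\Omega$, and fix $D$ and the path. Right invariance of $\mu$ gives

$$
\begin{aligned}
\int\big\langle\nabla\varphi(A),H[B(t),D]H^\top\big\rangle f(A(\sigma(t)))\,d\mu(H)
&=\frac{d}{ds}\Big|_{s=0}\int\varphi(A)\,f\big(A(e^{-sB(t)}\sigma(t))\big)\,d\mu(H)\\
&=-\frac d{dt}\int\varphi(A)\,f(A(\sigma(t)))\,d\mu(H).
\end{aligned}
$$

Integrating over $t$, $D$ and the path yields $\int\langle\nabla\varphi,V_j\rangle=\int\varphi\,(f_{j+1}-f_j)$. ∎

### D.3 Proof of Theorem 3, part 2

Put $\beta_j=2^{-j}+r_j^{1/2}$, so that $\sum_{j\le J}\beta_j\le C$. Define

$$
F=\sum_{j=0}^J\beta_jf_j,\qquad\Phi=\sum_{j=0}^Jr_jf_j,\qquad V=\sum_{j=0}^{J-m}(\beta_0+\dots+\beta_j)V_j .
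$$

Lemma 10 gives $\|V\|\le C\Phi$. We need one estimate for each term of (2).

*Divergence.* By summation by parts and the second bound in (10),

$$
\operatorname{div}V=\sum_{j\le J-m}\beta_j(f_j-f_{J-m+1})\ge F-Cv. \tag{12}
$$

*Energy.* By Cauchy–Schwarz and the first bound in (10),

$$
\Phi^2\le F\sum_j\frac{r_j^2f_j}{\beta_j}\le C\varepsilon^2F\sum_j\Big(\frac{16\cdot2}{64}\Big)^j\le C\varepsilon^2F. \tag{13}
$$

This is the step that needs three constrained directions. Since $F\le C$, it also gives $\Phi\le C\varepsilon$.

*Envelope.* For any constant $C'$, we have $C'r_j\le\beta_j/2$ unless $r_j\ge(2C')^{-2}$. At those larger scales $f_j=O(v)$. Thus, for a constant $C''$ depending on $C'$,

$$
C'\Phi\le F/2+C''v. \tag{14}
$$

Let $\zeta:\Omega\to[0,1]$ be smooth, rotation invariant, compactly supported and equal to one near all rotations of $K$. For $\alpha\in(0,1]$, set

$$
Z(A)=\alpha\,\zeta(A)\,Q_A^{-1}V(A).
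$$

This is a Lipschitz correction with $\|Z\|\le C\alpha\Phi\le C_0\varepsilon$. Neither $C_0$ nor the resulting $C_1$ depends on $\alpha$. By (11), $Z^*\le C\alpha\Phi$.

The field $V$ is tangent to orbits, so $\operatorname{div}(QZ)=\alpha\zeta\operatorname{div}V$. Where $\zeta<1$, the entire orbit stays a fixed distance from $K$, and so $F\le C\varepsilon^L\le Cv$. Hence (12) gives $\operatorname{div}(QZ)\ge\alpha(F-Cv)$ almost everywhere. With (13) and (14),

$$
nq(Z)-2\operatorname{div}(QZ)+C_1Z^*\le C\alpha^2F-2\alpha F+\tfrac12\alpha F+Cv\le Cv-\alpha F
$$

for a sufficiently small fixed $\alpha$.

Proposition 1 now bounds the risk ratio by $1+Cv$ at every $\Sigma\succ0$. If $\Sigma\in K$ and $\xi\le1$, then $\bar S(g_0)$ is within $C\varepsilon$ of $K$, so $F(\bar S)\ge f_0(\bar S)\ge c$. By (3), $n(R_n-R_n^0)\le Cv-c\alpha$ on $K$. Since $v\to0$ and $nR_n^0\le C$ on $K$, condition (1) holds with a fixed $\gamma_0>0$ and $\eta=Cv$. Part 1 supplies the matching lower bound. ∎

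## E Proof of Corollary 4

**Small dimension and single points.** For $\mathcal M=\{\Sigma\}$ we have $h=d(p-d)$, which is at least three exactly when $p\ge4$. The price is monotone in $K$, so part 3 of Theorem 3 gives the claim for $p\le3$. The orbit of $\Sigma$ is a compact manifold of dimension $m$. Hence $v_{\{\Sigma\}}(\delta)\asymp\delta^m$, which gives item 3.

**Equal variances.** The model is the zero set in $\Omega_c$ of $\Psi(A)=(A_{aa}-A_{11})_{2\le a\le\ell}$. On $\Omega_c$, the map $\mathrm{dg}$ sends $\mathbb X_A$ onto $\mathbf 1^\perp$, so $h=\ell-1$.

For the same reason, $U\mapsto\Psi(U\Sigma U^\top)$ is a submersion, with uniform bounds, wherever $U\Sigma U^\top$ is near $K$. Thus $v_K(\delta)\le C\delta^{\ell-1}$. Now take $\Sigma$ in the relative interior of $K$. The zeros of this map near $I$ form a submanifold of codimension $\ell-1$ that is carried into $K$. Its $\delta/2$-neighborhood gives $v_K(\delta)\ge c\delta^{\ell-1}$. Theorem 3 yields item 1.

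The model is nonempty for all $p$ and $d$. It contains $(I+P)/(p+d)$, where $P$ is the Fourier projector with $P_{aa}=d/p$ and $P_{ab}=\sin\{\pi d(a-b)/p\}/[p\sin\{\pi(a-b)/p\}]$.

**Stationarity.** The determinant that defines nondegeneracy is the product of the Vandermonde determinant of the eigenvalues and $\det[u_i^\top E_ru_i]$. At a nondegenerate matrix, the spectrum is therefore simple, and the eigenvalues are local coordinates on the Toeplitz matrices. Directions in $\mathbb X_\Sigma$ do not change the eigenvalues to first order, so $h=d(p-d)$.

Cover $K$ by finitely many sets on which the eigenvalue map is bi-Lipschitz. The points of $K$ within $\delta$ of any given orbit then lie in boundedly many balls of radius $C\delta$. Hence $v_K(\delta)\le C\delta^{p(p-1)/2}$. Lemma 6 gives the reverse inequality, and Theorem 3 yields item 2.

It remains to check that the determinant is not identically zero. The matrix $I+E_1/4$ has a simple spectrum and eigenvectors proportional to $(\sin a\theta_i)_{a\le p}$, where $\theta_i=\pi i/(p+1)$. Up to a positive factor that does not depend on $i$,

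$$
u_i^\top E_ru_i=(p-r)\cos r\theta_i+\frac{\sin(r+1)\theta_i}{\sin\theta_i}.
$$

This is a polynomial of exact degree $r$ in $\cos\theta_i$, so $\det[u_i^\top E_ru_i]\ne0$. ∎
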